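# Search for an Immobile Hider on an Arbitrary Tree with Unreliable Signals: Favored Sets and a Median Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpern and Lidbetter (2025) solved the depth-first search game on a binary tree in which a noisy signal at each branch node suggests which branch contains the Hider. Other trees are usually made binary by inserting arcs of length zero, but in the presence of signals this changes the game. We ask what happens when a single signal compares all the branches at a node, and we solve the depth-first game on every tree. The explicit solution covers pointers that err uniformly at random, as well as independent identical detectors on the branches. However many branches meet at a node, the Hider needs only two densities (probability per unit length), the higher one on a *favored set* of branches. The Searcher gives a branch one point for being favored and one for being signaled, and breaks ties by a random list drawn in advance.

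For general symmetric sensors of a common reliability, the Hider's optimal densities at a node differ by a factor of at most the *median likelihood ratio* of the sensor. This bound is sharp for every such sensor. For pointers of a common accuracy at most $1/2$, Gal's no-signal distribution is the unique optimal Hider strategy, even though the signals are informative. Finally, making a tree binary at a fixed reliability never lowers the value, and can raise it by a factor arbitrarily close to $2$.

## 1 Introduction

In the search game of Isaacs (1965), a Hider chooses a location and a Searcher tries to reach it as quickly as possible. Gal (1979) showed that on a rooted tree the value is the total length $\mu$. The Hider uses the Equal Branch Density (EBD) distribution, which divides the probability at each node among the branches in proportion to their lengths.

Alpern and Lidbetter (2025) gave a depth-first Searcher a signal at each branch node of a binary tree, correct with probability $p>1/2$. They found that the Hider departs from the EBD distribution by favoring the branch of greater mean depth. As they note, any tree can be made binary by adding arcs of length zero. However, each new node comes with a new signal. An animal at a junction of five tunnels, catching a scent from one of them, has different information from an animal that receives answers to a sequence of two-way questions. What is the solution when the signal concerns the junction as a whole?

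We answer this question, keeping the restriction to depth-first search. (On a star this is no restriction.) The binary analysis rests on a $2\times4$ matrix game. With $k$ branches and a pointer to one of them, the corresponding game is $k\times(k!)^k$. It also has a new feature: the signal may be silent about a given pair of branches. The Searcher then orders that pair by the Hider's densities alone, so he pays for any difference between them.

This has three consequences.

- For pointers and for independent detectors, the favored branch becomes a favored set, found by sorting, and the value obeys an explicit recursion (Theorem 7).
- The favored set may be empty even when the branches have very different depths. For pointers of a common accuracy $p$, it is empty on all trees exactly when $p\le1/2$. This is a case of a sharp bound for symmetric sensors of comparable reliabilities (Theorem 10).
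- At a fixed reliability, the binary version of a tree with pointers has a strictly larger value, except in a balanced case that we identify (Theorem 12).

## 2 Literature Review

The closest work is Alpern and Lidbetter (2025). We take from it the model, the recursion over branches and the notion of favoring, and we recover its solution when every branch node has two branches. Alpern and Gal (2003) give a general account of search games.

Without signals, the game at a single node is a form of box search, solved by Condon et al. (2009) and Lidbetter (2013). Trees with direction-dependent travel times were studied by Alpern and Lidbetter (2014). Fokkink et al. (2019) and Hellerstein and Lidbetter (2023) analyze search games through polytopes whose vertices correspond to orderings, an idea we use to construct the Searcher's lists. Her best replies follow the ratio rule of Smith (1956).

Unreliable pointers at nodes of any degree appear in Alpern (2023), where a memoryless traveler chooses a probability of trusting them. They also appear in Alpern and Broom (2026), where several Searchers race on a star. Boczkowski et al. (2016) give asymptotic bounds for trees in which every node carries a noisy pointer toward the target. These papers do not solve a zero-sum game between a Hider and a Searcher exactly.

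Angelopoulos et al. (2024) find the optimal tradeoff between consistency and robustness in box search with a predicted set of boxes. Some of their lower bounds use hiding distributions with two densities. There the distinguished set is part of the input and there is no error model, whereas our favored set is determined by the equilibrium.

## 3 Illustration of Main Results

**Example 1.** Let the root $O$ have three arcs: $OC$ of length $2$, and leaf arcs $OE_1$ and $OE_2$ of lengths $4$ and $2$. Let $C$ have leaf arcs $CC_1,CC_2,CC_3$ of lengths $6,5,1$. At each branch node on the path to the Hider, a pointer indicates the correct branch with probability $2/3$ and each other branch with probability $1/6$.

At $C$ the two long arcs are favored. Given that he hides below $C$, the Hider chooses $C_1,C_2,C_3$ with probabilities $24/45$, $20/45$, $1/45$. The two favored arcs have the same density, four times that of the short arc.

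Before reading the pointer at $C$, the Searcher draws one of the lists $(3,1,2)$, $(3,2,1)$, $(1,3,2)$, with probabilities $18/30$, $11/30$, $1/30$. If the pointer indicates a favored arc, she searches that arc, then the other favored arc, then the short one. If it indicates the short arc, all three arcs have one point and she follows her list.

At $O$ no branch is favored, although the branch through $C$ is much deeper than the others. The Hider divides his probability in Gal's proportions $14:4:2$. The value is $13.02$, compared with $20$ without signals. The calculations are in Section 6.

## 4 Formal Description of the Model

Let $Q$ be a finite tree with root $O$. Arcs have non-negative lengths, and leaf arcs have positive lengths. A *branch node* is a node with $k\ge2$ children. Each of its *branches* $Q_1,\dots,Q_k$ consists of the arc to one child and everything below that child. When a branch node is under discussion, $\mu_i$ is the length of $Q_i$, $\mu_A=\sum_{i\in A}\mu_i$, and $\mu=\sum_i\mu_i$.

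The Hider chooses a leaf $H$. The Searcher starts at $O$ and conducts a unit speed depth-first search. Thus, having entered $Q_i$, she either finds the Hider or completes a tour of $Q_i$ in time $2\mu_i$. The payoff to the Hider is the time at which she reaches $H$.

On first reaching a branch node $v$ she receives a signal $s$ from a finite set. If $H\in Q_i$, the signal has distribution $P_i$. If $H$ is not below $v$, it has some fixed distribution that does not depend on $H$. Given $H$, signals at different nodes are independent. The Searcher may use all the signals she has seen. The game is finite, and we denote its value by $V(Q)$.

**Definition 2.** A *symmetric sensor* is a family $P_1,\dots,P_k$ of strictly positive distributions, not all equal, such that the likelihood ratio
$$L=P_i(s)/P_j(s),\qquad s\sim P_i,$$
has the same distribution for every ordered pair $i\ne j$. We put
$$p=\Pr(L>1),\qquad q=\Pr(L<1),\qquad t=\Pr(L=1),\qquad \theta=p-q,$$
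and call $\theta$ the *reliability*. We write $R$ for the largest value of $L$, and $M=\min\{r:\Pr(L\le r)\ge1/2\}$ for its median.

All sensors in this paper are symmetric, but they may differ from node to node. Exchanging $i$ and $j$ shows that the values of $L$ are closed under reciprocals, and that $\theta$ is the total variation distance between $P_i$ and $P_j$. Hence $0<\theta<1$ and $q<1/2$. It follows that $1\le M\le R$, and that $M=1$ exactly when $p\le1/2$. Note also that $1-\theta=2q+t$.

**Definition 3.** An *alarm sensor* is a symmetric sensor whose signal is a set $S$ of branches, with $P_i(S)=R\,c(S)$ for $i\in S$ and $P_i(S)=c(S)$ for $i\notin S$, for some function $c$.

For an alarm sensor, $L\in\{R,1,1/R\}$ and $R=p/q$. There are two main examples.

- A *pointer* of accuracy $p\in(1/k,1)$ indicates the correct branch with probability $p$, and each other branch with probability $q=(1-p)/(k-1)$. Here $t=(k-2)q$. Equivalently, it tells the truth with probability $\theta$ and otherwise points uniformly at random, so $q=(1-\theta)/k$. The case $k=2$ is the signal of Alpern and Lidbetter.
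- *Independent detectors*, one per branch, ring with probability $\alpha$ on the Hider's branch and $\alpha'$ on each other branch, where $0<\alpha'<\alpha<1$. Here $p=\alpha(1-\alpha')$ and $q=\alpha'(1-\alpha)$.

## 5 Solution of the Game

Fix a branch node. Let $V_i=V(Q_i)$ be the value of the game on the $i$th branch alone, and define the *index* of that branch by
$$u_i=V_i-(1-\theta)\mu_i .$$

In the *local game* at this node, the Hider chooses a branch $i$, and the Searcher sees the signal and orders the branches. The payoff is $V_i$ plus twice the length of the branches preceding $i$. We call a mixed Hider strategy $x$ a *split*, and $\rho_i=x_i/\mu_i$ its *densities*. Define
$$\phi(y,z)=\sum_s\min\{yP_i(s),zP_j(s)\}=\mathbb E\min\{y,z/L\}.$$
This function does not depend on the ordered pair $i\ne j$, so it is symmetric. It is also concave and positively homogeneous, with $\phi(y,y)=(1-\theta)y$.

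**Lemma 4.** The best replies to a split $x$ are exactly the strategies that, after every signal $s$, put the branches in non-increasing order of $\rho_iP_i(s)$. Their payoff is
$$F(x)=\sum_i x_iV_i+\sum_{i<j}2\mu_i\mu_j\,\phi(\rho_i,\rho_j).\tag{1}$$

**Proof.** The expected payoff is $\sum_i x_iV_i$ plus one term for each signal $s$ and each pair $\{i,j\}$. That term is $2\mu_i\mu_j\rho_iP_i(s)$ if $j$ precedes $i$, and $2\mu_i\mu_j\rho_jP_j(s)$ otherwise. The stated orders, and only these, minimize all the terms simultaneously. $\square$

We next check that it is enough to solve the local games.

**Proposition 5.** An initial arc adds its length to the value, and the value of the subtree at a branch node equals the value of its local game. Playing optimal local strategies independently is optimal for the Searcher. A hiding distribution $\lambda$ is optimal if and only if it induces an optimal split at every branch node whose subtree has positive probability. Moreover, $0<V(Q)\le\mu$.

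**Proof.** We first show that the least expected search time against $\lambda$ is
$$W(\lambda)=\sum_H\lambda(H)\,d(O,H)+\sum_v\sum_{i<j}2\mu_i\mu_j\,\phi_v\!\left(\frac{\lambda(Q_i)}{\mu_i},\frac{\lambda(Q_j)}{\mu_j}\right),\tag{2}$$
where the inner sum is over pairs of branches at the branch node $v$.

The search time is $d(O,H)$ plus twice the length of the side branches toured along the path to $H$. Fix a Searcher strategy and two branches $Q_i,Q_j$ at $v$, and suppose $H\in Q_i\cup Q_j$. Until she enters one of them, she sees only the signal $s$ at $v$ and signals at nodes outside these two branches. The latter signals are independent of $s$ and have the same joint distribution for all $H\in Q_i\cup Q_j$. So the probability, given $s$, that she enters $Q_j$ before $Q_i$ is the same for all such $H$. As in Lemma 4, the pair therefore contributes at least its term in (2). The ratio rule of that lemma attains all these bounds together.

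By the minimax theorem, $V(Q)=\max_\lambda W(\lambda)$. The claim about an initial arc is immediate. Suppose $O$ is a branch node, and let $\lambda$ have split $x$ and conditional distributions $\lambda^i$ on the branches. Homogeneity of $\phi$ gives
$$W(\lambda)=F(x)-\sum_{i:\,x_i>0}x_i\bigl(V_i-W(\lambda^i)\bigr).$$
Hence $V(Q)=\max F$, and the description of the optimal $\lambda$ follows by induction.

If the Searcher plays optimally within each branch, her expected time to any leaf of $Q_i$ is at most her local payoff against $i$. This proves the claim about her strategy. Finally, a uniformly random order has local payoff $V_i+\mu-\mu_i$ against $i$, which gives $V(Q)\le\mu$ by induction. The value is positive because leaf arcs have positive length. $\square$

The next theorem gives the form of the solution for any symmetric sensor. A *list* is an ordering of the $k$ branches.

**Theorem 6.** Consider the local game at a branch node.

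(i) Every optimal split has positive densities, with $\rho_i/\rho_j\le R$ for all $i,j$. If $\rho_i>\rho_j$, then $u_i-u_j\ge t(\mu_i+\mu_j)$.

(ii) At an extreme point of the set of optimal splits, every ratio $\rho_i/\rho_j$ is a product of values of $L$.

(iii) Given any optimal split, the Searcher has an optimal strategy of the following form. She draws one of at most $k$ lists, independently of the signal. She then takes the branches in non-increasing order of $\rho_iP_i(s)$, breaking ties by the list.

**Proof.** Fix an optimal split $x$ and an optimal Searcher strategy, and let $V$ be the value. Let $a_{ij}$ be the probability that $j$ precedes $i$ when the Hider chooses $i$. The payoff against $i$ is
$$T_i=V_i+2\sum_{j\ne i}\mu_ja_{ij}.\tag{3}$$
We have $T_i\le V$, with equality if $x_i>0$. The Searcher's strategy is a best reply to $x$, so by Lemma 4,
$$\Pr(L\rho_i<\rho_j)\le a_{ij}\le\Pr(L\rho_i\le\rho_j).\tag{4}$$

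For part (i), suppose $\rho_i>\rho_j$, and put $r=\rho_i/\rho_j\in(1,\infty]$. For any third branch $l$, the event $L\rho_i\le\rho_l$ implies $L\rho_j<\rho_l$, so $a_{il}\le a_{jl}$. Since $T_i=V\ge T_j$, equations (3) and (4) give
$$V_i-V_j\ \ge\ 2\mu_i\Pr(L<r)-2\mu_j\Pr(L\le1/r).\tag{5}$$

If $r>R$, the right-hand side is $2\mu_i$. This is impossible, because $V_i\le2\mu_i$ and $V_j>0$. So $r\le R$, and in particular no density is zero. Since $r>1$, inequality (5) also gives
$$V_i-V_j\ge2(q+t)\mu_i-2q\mu_j.$$
Subtracting $(2q+t)(\mu_i-\mu_j)$ from both sides completes part (i).

For part (ii), join $i$ and $j$ whenever $\rho_i/\rho_j$ is a value of $L$. It suffices to show that this graph is connected when $x$ is extreme. Otherwise, let $X$ be a component and let $\xi=\sum_{i\in X}x_i\in(0,1)$. Multiply the coordinates of $x$ in $X$ by $1+\delta/\xi$, and the others by $1-\delta/(1-\xi)$. For small $|\delta|$ the result is a split.

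The terms of (1) for pairs within $X$, or within its complement, are affine in $\delta$ by homogeneity. The terms for the remaining pairs are affine for small $|\delta|$, because $\phi(y,z)$ is linear near any point at which $y/z$ is not a value of $L$. Thus $F$ is affine near its maximum at $\delta=0$, and so it is constant there. Hence $x$ is not extreme.

For part (iii), let $w_{ij}=w_{ji}$ be the sum of $2\mu_i\mu_j\rho_iP_i(s)$ over the signals with $\rho_iP_i(s)=\rho_jP_j(s)$. Best replies to $x$ differ only in how they break these ties. So each of them satisfies
$$x_iT_i=b_i+z_i,\qquad z_i=\sum_{j\ne i}w_{ij}\pi_{ji},\tag{6}$$
where $b_i$ is the same for all best replies, $\pi_{ij}\ge0$ and $\pi_{ij}+\pi_{ji}=1$. Here $\pi_{ji}$ is the probability that $j$ precedes $i$, averaged over the tying signals with the weights that define $w_{ij}$. If $w_{ij}=0$, its value is immaterial.

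Let $\mathcal Z$ be the polytope of vectors $z$ obtained from all arrays with $\pi_{ij}\ge0$ and $\pi_{ij}+\pi_{ji}=1$. (It is a graphical zonotope.) Its dimension is at most $k-1$, since $\sum_i z_i$ is constant. A linear function
$$\sum_i\gamma_iz_i=\sum_{i<j}w_{ij}(\gamma_i\pi_{ji}+\gamma_j\pi_{ij})$$
is maximized by the array of a list that sorts the $\gamma_i$ in non-decreasing order. Therefore every vertex of $\mathcal Z$ comes from a list.

By Carathéodory's theorem, the vector $z$ of our optimal strategy is a mixture of at most $k$ vertices. Breaking ties by the corresponding mixture of lists reproduces every $x_iT_i$. Since $x_i>0$, it reproduces every $T_i$, and so it is optimal. $\square$

We can now give the explicit solution. For a set $A$ of branches with complement $B$, define the split
$$x^A_i=\frac{p\mu_i}{p\mu_A+q\mu_B}\quad(i\in A),\qquad x^A_i=\frac{q\mu_i}{p\mu_A+q\mu_B}\quad(i\in B).$$
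In particular, $x^\emptyset$ is the EBD split.

**Theorem 7.** Suppose a branch node has an alarm sensor, and number its branches so that $u_1\ge\dots\ge u_k$.

(i) The value of the subtree at this node is
$$V=(1-\theta)\mu+\max_A\ \frac{p\sum_{i\in A}\mu_iu_i+q\sum_{i\in B}\mu_iu_i-t\theta\,\mu_A\mu_B}{p\mu_A+q\mu_B},\tag{7}$$
where $A$ ranges over the $k$ sets $\emptyset,\{1\},\dots,\{1,\dots,k-1\}$.

(ii) If $A$ attains the maximum, then $x^A$ is an optimal split. We call $A$ the *favored set*.

(iii) The following strategy is optimal for the Searcher. She gives each branch one point if it is in $A$ and one point if it is in the signal $S$. She takes the branches in non-increasing order of points, breaking ties by a random list drawn independently of $S$. Any distribution of lists for which $T_1=\dots=T_k=V$ in (3) may be used, where
$$a_{ij}=\begin{cases}q+t\pi_{ji}&\text{if } i,j\in A\text{ or }i,j\in B,\\ q\pi_{ji}&\text{if } i\in A,\ j\in B,\\ q+t+p\pi_{ji}&\text{if } i\in B,\ j\in A,\end{cases}\tag{8}$$
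and $\pi_{ji}$ is the probability that the list puts $j$ before $i$. There is such a distribution on at most $k$ lists.

On a tree with $n$ nodes and alarm sensors throughout, the value and an optimal Hider strategy can be found in $O(n\log n)$ arithmetic operations and comparisons. For rational data, the lists and their probabilities can be found in polynomial time.

**Proof.** If $z\le y\le Rz$, then
$$\phi(y,z)=qy+(q+t)z=\tfrac12(1-\theta)(y+z)-\tfrac12t\,(y-z).$$
So for any split whose density ratios are at most $R$, equation (1) becomes
$$F(x)=(1-\theta)\mu+\sum_ix_iu_i-t\sum_{i<j}\mu_i\mu_j|\rho_i-\rho_j|.\tag{9}$$
Substituting $x^A$ shows that the expression in (7) for the set $A$ is $F(x^A)$. For parts (i) and (ii), it remains to show that one of the $k$ listed sets gives an optimal split.

Take an extreme optimal split. By Theorem 6(i) and (ii), its density ratios are integer powers of $R$ lying in $[1/R,R]$. Since $R=p/q$, the split is $x^A$ for some proper subset $A$, possibly empty.

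If $t>0$, Theorem 6(i) gives $u_i>u_j$ for all $i\in A$ and $j\in B$, so $A$ is one of the listed sets. If $t=0$, then $k=2$, because among any three branches two are both in $S$ or both outside it. The fraction in (7) is then a weighted mean of $u_1$ and $u_2$, and $A=\{1\}$ maximizes it.

For part (iii), observe that for a fixed signal $S$, the quantity $\rho_iP_i(S)$ is proportional to $R$ raised to the number of points of branch $i$. So the rule is that of Theorem 6(iii). When the Hider chooses $i$, the signal contains $i$ but not $j$ with probability $p$, contains $j$ but not $i$ with probability $q$, and treats them alike with probability $t$. This gives (8). As $x^A$ is positive, the strategy is optimal exactly when every $T_i$ equals $V$.

After sorting, running sums evaluate (7) in $O(k)$ operations. Working up from the leaves gives the $O(n\log n)$ bound.

To find the lists we must decompose the point $(x^A_iV-b_i)_i$ of $\mathcal Z$, where $b_i$ and $w_{ij}$ are read from (3) and (8). These numbers have polynomial size, since each value is an affine function of the values just below it, with coefficients of polynomial size. If linear functions can be optimized over a rational polytope in polynomial time, then any rational point of it can be expressed as a mixture of affinely independent vertices in polynomial time (Grötschel et al., 1988, Theorems 6.4.9 and 6.5.11). Linear optimization over $\mathcal Z$ is sorting, so this applies. $\square$

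Suppose all the sensors have the same reliability $\theta$. Define the *effective depth* $D$ of a tree by
$$V=(1-\theta)\mu+\theta D.$$
Then $u_i=\theta D_i$, an initial arc adds its length to $D$, and (7) reads
$$D=\max_A\ \frac{p\sum_{i\in A}\mu_iD_i+q\sum_{i\in B}\mu_iD_i-t\,\mu_A\mu_B}{p\mu_A+q\mu_B}.\tag{10}$$
For binary pointers $t=0$, and (10) is Alpern and Lidbetter's recursion for the mean depth. With $A=\{1\}$, the probability of the list $(1,2)$ is their favoring bias. The term $t\mu_A\mu_B$, which is absent from their game, is the price of favoring when the signal can be silent about a pair.

Theorem 6 also limits the effect of repeated readings.

**Corollary 8.** If the signal at a node consists of $m$ independent readings of an alarm sensor, the Hider has an optimal split there with at most $m+1$ distinct densities.

**Proof.** Let $R_0$ be the largest likelihood ratio of one reading. The combined sensor is symmetric, and its likelihood ratios are integer powers of $R_0$, the largest being $R_0^m$. Apply Theorem 6(i) and (ii). $\square$

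The proofs of Theorems 6 and 7 need only the bounds $0<V_i\le2\mu_i$. They therefore also cover positive travel times that depend on direction, an extension proposed by Alpern and Lidbetter (2025). One takes $\mu_i$ to be half the tour time of $Q_i$, and an initial arc adds its outward time to the value.

## 6 Application of the Recursion

In Example 1 we have $p=2/3$, $q=t=1/6$ and $\theta=1/2$ at both branch nodes.

At $C$, the lengths and the effective depths are both $(6,5,1)$. For $A=\emptyset,\{1\},\{1,2\}$, the fraction in (10) equals $31/6$, $67/15$ and $26/5$. The last is the largest, so the favored set is $\{1,2\}$ and the value at $C$ is $6+13/5=8.6$. By (3) and (8),
$$T_1=\tfrac{23}3+\tfrac53\pi_{21}+\tfrac13\pi_{31},\qquad T_2=7+2\pi_{12}+\tfrac13\pi_{32},\qquad T_3=\tfrac{25}3+8\pi_{13}+\tfrac{20}3\pi_{23}.$$
The lists of Section 3 have $\pi_{21}=11/30$, $\pi_{13}=1/30$ and $\pi_{23}=0$, which makes all three equal to $8.6$.

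At $O$, the lengths are $(14,4,2)$ and the effective depths are $(7.2,4,2)$. The fraction in (10) equals $6.04$ for $A=\emptyset$, and approximately $5.47$ and $5.88$ for the other two sets. So the favored set is empty, and
$$V=\tfrac12\cdot20+\tfrac12\cdot6.04=13.02.$$
The Searcher takes the signaled branch first. She orders the other two by the list $(1,2,3)$ with probability $0.79$ and by $(2,3,1)$ with probability $0.21$. This gives $T_1=T_2=T_3=13.02$.

## 7 The Median Law

How far can signals move the Hider from Gal's distribution? Theorem 6 bounds his density ratios by $R$, but a sensor may have a very large $R$ because of one rare signal. We show that the right bound is the median $M$, provided the sensors lower in the tree are not much more reliable than those above them. The precise condition is
$$\theta_w\le1-2q_v\quad\text{whenever the branch node $w$ lies below the branch node $v$.}\tag{11}$$

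Since $1-2q_v=\theta_v+t_v$, this holds if all the sensors have the same reliability. It also holds for pointers of a common accuracy $p$ if every branch node has at least three branches, because then $\theta_w<p\le1-2q_v$.

**Lemma 9.** If $c<1$ and every sensor in $Q$ satisfies $1-\theta\ge c$, then $V(Q)>c\mu$.

**Proof.** This is true for a leaf arc and is preserved by adding an initial arc. At a branch node, the EBD split and induction give
$$V\ge F(x^\emptyset)=\sum_i\frac{\mu_i}{\mu}\bigl(V_i+(1-\theta)(\mu-\mu_i)\bigr)>c\mu.\qquad\square$$

**Theorem 10.**

(i) Suppose (11) holds. Then at every branch node, every optimal Hider strategy satisfies $\rho_i/\rho_j\le M$ for all $i,j$, where $M$ is the median likelihood ratio of the sensor at that node.

(ii) For every symmetric sensor on $k$ branches, there is a star with $k$ arcs on which every optimal Hider strategy attains this bound.

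**Proof.** For part (i), suppose $r=\rho_i/\rho_j>M$. Then $\Pr(L<r)\ge1/2$ and $\Pr(L\le1/r)\le q$, so (5) gives
$$V_i-V_j\ge\mu_i-2q\mu_j.$$
But $V_i\le\mu_i$ by Proposition 5, and $V_j>2q\mu_j$ by (11) and Lemma 9. This is a contradiction.

For part (ii), take $\mu_1=1$ and $\mu_j=\delta$ for $j\ge2$. Since $\Pr(L<M)<1/2$, we may choose $\delta>0$ so that $2\Pr(L<M)+2k\delta<1$. Suppose an optimal split has $\rho_1<M\rho_j$ for some $j\ge2$. By (4), $a_{j1}\le\Pr(L<M)$, and so
$$V=T_j\le2\Pr(L<M)+2k\delta<1.$$
This is impossible, as the Hider can choose a leaf at distance $1$. Together with part (i), this shows that $\rho_1/\rho_j=M$ for all $j\ge2$. $\square$

**Corollary 11.** Suppose every branch node has a pointer of the same accuracy $p\le1/2$. Then the EBD distribution is the unique optimal Hider strategy, whatever the arc lengths. For every $p\in(1/2,1)$ and $k\ge2$, there is a star with $k$ arcs on which it is not optimal.

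**Proof.** Since $p>1/k$, accuracy $p\le1/2$ means that every branch node has at least three branches, so (11) holds. Also, $M=1$ exactly when $p\le1/2$. Apply Theorem 10. $\square$

These signals are far from useless. On a star with $k$ equal arcs and $p=1/2$, the ratio $V/\mu$ tends to $1/2$ as $k\to\infty$. The phenomenon cannot be seen with binary pointers, for which being informative is the same as having $p>1/2$.

## 8 Making the Tree Binary

Suppose all the sensors of $Q$ have reliability $\theta$. A *binary refinement* $\hat Q$ replaces each node having at least three branches by a binary tree of zero-length arcs. Every branch node of $\hat Q$ carries a pointer of reliability $\theta$, that is, of accuracy $\hat p=(1+\theta)/2$. We put $\hat q=1-\hat p$. The game on $\hat Q$ is that of Alpern and Lidbetter.

**Theorem 12.** Let all the sensors of $Q$ have reliability $\theta$, and let $\hat Q$ be any binary refinement.

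(i) $V(Q)\le V(\hat Q)<(1+\theta)V(Q)$.

(ii) If the sensors of $Q$ are pointers, then $V(\hat Q)=V(Q)$ if and only if, at each node of $Q$ with at least three branches, all the branches have the same effective depth.

(iii) The supremum of $V(\hat Q)/V(Q)$ over all trees, refinements and $\theta$ is $2$, even for stars with pointers.

**Proof.** For a binary pointer, the function $\phi$ is
$$\hat\phi(y,z)=\min\{y,\ z,\ (1-\theta)(y+z)/2\}.$$
Every symmetric sensor of reliability $\theta$ has $\phi\le\hat\phi$. Indeed, $\phi(y,z)\le\min\{y,z\}$ by definition, while symmetry and concavity give $\phi(y,z)\le\phi(\frac{y+z}2,\frac{y+z}2)$.

Fix a hiding distribution $\lambda$ and a branch node of $Q$, and write $\rho_i=\lambda(Q_i)/\mu_i$. Each binary node replacing it separates two sets $X,Y$ of its branches, and each pair of branches is separated exactly once. By Jensen's inequality,
$$\mu_X\mu_Y\,\hat\phi\!\left(\frac{\sum_{i\in X}\mu_i\rho_i}{\mu_X},\frac{\sum_{j\in Y}\mu_j\rho_j}{\mu_Y}\right)\ \ge\sum_{i\in X,\,j\in Y}\mu_i\mu_j\,\hat\phi(\rho_i,\rho_j).$$
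Summing and using (2), we obtain $\hat W(\lambda)\ge W(\lambda)$. Hence $V(\hat Q)\ge V(Q)$.

On $\hat Q$, always following the pointer reaches $H$ in expected time
$$d(O,H)+2\hat q\bigl(\mu-d(O,H)\bigr)=(1-\theta)\mu+\theta\,d(O,H).$$
We have $(1-\theta)\mu<V(Q)$ by Lemma 9, and $d(O,H)\le V(Q)$. This proves part (i).

For part (ii), equation (10) shows that joining branches of equal effective depth preserves that depth. Sufficiency follows by induction from the leaves.

For necessity, suppose the values agree but the condition fails, and let $v$ be a lowest node at which it fails. By sufficiency, the branches at $v$ have the same effective depths in both trees. Let $\lambda$ be the optimal strategy on $Q$ given by Theorem 7. Since $\hat W(\lambda)\ge W(\lambda)=V(\hat Q)$, it is also optimal on $\hat Q$. It gives every leaf positive probability, so its split is optimal at every binary node replacing $v$.

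Suppose the favored set at $v$ is nonempty. Take a lowest of these binary nodes that has both favored and unfavored branches below it. One side is entirely favored and the other entirely unfavored, so their density ratio is $p/q=1+k\theta/(1-\theta)$. This exceeds $\hat p/\hat q=1+2\theta/(1-\theta)$, contrary to Theorem 6(i).

So the favored set is empty, and the EBD split is optimal at each binary node replacing $v$. By (10) with $t=0$, the two sides of each such node have equal effective depth. Working upward, all the branches at $v$ have equal effective depth, a contradiction.

For part (iii), take a star with $n$ arcs of length $1$ and $n^3$ arcs of length $1/n$, and a pointer with $1-\theta=n^{-2}$. As $n\to\infty$, we have $(1-\theta)\mu\to1$, $p\to1$, $q\to0$ and $tn^2\to1$. By Theorem 6(i), arcs of equal length receive equal density. So the favored set is either empty or the set of long arcs, and
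$$D=\max\left\{\frac{2}{n+1},\ \frac{p+q-tn^2}{p+qn}\right\}\longrightarrow0 .$$
Thus $V(Q)\to1$.

To form $\hat Q$, make $n$ identical groups. In each, first join $n^2$ short arcs into one branch of length $n$, and then join this branch to one long arc. By (10), each group has effective depth at least $\hat p/(\hat p+\hat qn)$, which tends to $1$ because $\hat q=1/(2n^2)$. Joining the identical groups preserves this depth. Hence $\liminf V(\hat Q)\ge2$, and by part (i) the ratio tends to $2$. $\square$

For the star at $C$ in Example 1, whose value is $8.6$, the three binary refinements have values of approximately $8.80$, $8.82$ and $8.84$.

## 9 Conclusion

We have solved the depth-first search game with alarm sensors on every tree. Two densities suffice for the Hider at each node, and a points rule with a random list suffices for the Searcher. For symmetric sensors satisfying (11), the median likelihood ratio is the exact limit on how unevenly the Hider treats the branches at a node.

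Our proofs use the symmetry of the sensors, and they do not cover a Searcher who may leave a branch unfinished. A natural next case is a pointer whose false readings are directed by the Hider, a choice he has only when there are at least three branches.
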